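# Relaxed boundary smoothing splines: which weights work, and in which dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary bias of a smoothing spline of order $m$ can be removed by letting the weight $w$ in its roughness penalty vanish at the boundary. We determine which weights do this. Consider a bounded Lipschitz domain in $R^d$, an order $m>d/2$, a regular design, and a fixed weight comparable to a nondecreasing doubling function of the distance to the boundary. The optimal integrated mean squared error $n^{-4m/(4m+d)}$ for functions with $2m$ derivatives is attained if and only if $w\in H_0^m$ and $w^{-d/2m}$ is integrable. Such weights exist only for $d\le2$. On smooth domains and on cubes, penalties which relax only the direction across the boundary attain the optimal rate in every dimension, under a one-sided condition on the design.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 41A15.

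*Key words and phrases.* Boundary effects, thin plate splines, weighted Sobolev spaces, saturation.

## 1. Introduction and summary

Let $\Omega\subset R^d$ be a bounded connected open set with Lipschitz boundary. We observe $y_i=\mu(x_i)+\varepsilon_i$, $i=1,\dots,n$, at points $x_i\in\Omega$ which may depend on $n$. The errors are uncorrelated, with mean 0 and variance $\sigma^2>0$. Writing $\|\cdot\|$ for the norm of $L_2(\Omega)$, we measure an estimator by
$$\mathrm{IMSE}(\hat\mu)=E\|\hat\mu-\mu\|^2 .$$
Fix an integer $m>d/2$. Given a quadratic penalty $J$ of order $m$, let $g_\lambda$ minimize
$$\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\lambda J(g)$$
over the space $\mathcal H$ of functions which are locally in the Sobolev space $H^m$ and have $J(g)<\infty$. The basic example is
$$J_w(g)=\int_\Omega w\,|D^mg|^2,\qquad |D^mg|^2=\sum_{|\gamma|=m}\frac{m!}{\gamma!}(\partial^\gamma g)^2 .$$

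The weight $w\equiv1$ gives ordinary smoothing splines. When $\mu$ has $2m$ derivatives, the optimal rate is $n^{-4m/(4m+d)}$ [Stone (1982)]. On an interval, ordinary splines reach this rate only if $\mu$ satisfies the natural boundary conditions [Rice and Rosenblatt (1983), Utreras (1988)]. Oehlert (1992) removed that restriction by taking $w=q^m$ on $(0,1)$, where $q(t)=t(1-t)$. His theorem covers this one weight, the design $x_i=(2i-1)/2n$ and orders $m\ge4$. His Remarks 1–5 raise the questions of other weights, other designs and lower orders. Eggermont and LaRiccia (2009) revisit the one-dimensional estimator by reproducing kernel methods. For his weight, $m\geq2$ and random designs, the general theory of Caponnetto and De Vito (2007) also becomes relevant once the Legendre eigenvalues are known.

This paper gives a necessary and sufficient condition on the weight, in any dimension. It shows that weighting alone fails from dimension three on, and it supplies penalties which succeed there.

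Let $\rho(x)$ be the distance from $x$ to the boundary. We consider measurable weights $w:\Omega\to(0,\infty)$, not depending on $n$, such that
$$w(x)\le C_0\,w(y)\quad\text{whenever }\rho(x)\le2\rho(y).\tag{W}$$
This allows every weight comparable to $\rho^\alpha$, $\alpha\ge0$, and assumes no smoothness. Put $\ell=n^{-1/d}$. A design is *regular* if, for constants $a,a'>0$, the balls $B(x_i,a\ell)$ are disjoint, $\rho(x_i)\ge2a\ell$, and the balls $B(x_i,a'\ell)$ cover $\Omega$. Oehlert's design is regular. As usual, $H_0^m(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^m(\Omega)$.

**THEOREM 1.** *Let $m>d/2$, let the design be regular, and let $J=J_w$ with $w$ satisfying* (W). *The following are equivalent.*

(a) *For $\lambda\asymp n^{-2m/(4m+d)}$, $\mathrm{IMSE}(g_\lambda)=O(n^{-4m/(4m+d)})$ uniformly over bounded subsets of $H^{2m}(\Omega)$.*

(b) *For each $\mu\in C^\infty(R^d)$, some nonrandom sequence $\lambda_n>0$, which may depend on $\mu$, gives $\mathrm{IMSE}(g_{\lambda_n})=O(n^{-4m/(4m+d)})$.*

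(c) *$w\in H_0^m(\Omega)$ and $\int_\Omega w^{-d/2m}<\infty$.*

*Weights satisfying* (W) *and* (c) *exist if and only if $d\le2$.*

For powers of a smoothed distance to the boundary, (c) says that the exponent $\alpha$ satisfies
$$m-\tfrac12<\alpha<2m/d .\tag{1}$$
On an interval, Oehlert's exponent $\alpha=m$ lies in this range for every $m\ge1$. In the plane it just fails, but every $\alpha\in(m-\frac12,m)$ works, on every Lipschitz domain.

For $d\geq 3$ the range is empty, because a scalar weight also relaxes the directions along the boundary, and this costs too much variance. We therefore keep those directions stiff. Suppose $\Omega=\{\varphi>0\}$, where $\varphi\in C^\infty(R^d)$ and $\nabla\varphi\ne0$ on the boundary. The operators $Z_{jk}=(\partial_k\varphi)\partial_j-(\partial_j\varphi)\partial_k$ differentiate along the level sets of $\varphi$. Define
$$J(g)=\int_\Omega\varphi^m|D^mg|^2+\sum_{j<k}\int_\Omega(Z_{jk}^mg)^2 .\tag{2}$$
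On the cube $\Omega=(0,1)^d$, define instead
$$J(g)=\sum_{|\gamma|=m}\frac{m!}{\gamma!}\int_\Omega\prod_{j=1}^dq(t_j)^{\gamma_j}\,(\partial^\gamma g(t))^2\,dt .\tag{3}$$
For $d=1$ and $\varphi=q$, both are Oehlert's penalty.

Our upper bounds need only a one-sided condition on the design. For some $c_0>0$ and radii $r_n$,
$$\text{every ball }B\subset\Omega\text{ of radius at least }r_n\text{ contains at least }c_0n|B|\text{ design points.}\tag{D}$$
Regular designs satisfy (D) with $r_n=C\ell$. So do samples from any density bounded away from zero, almost surely for large $n$, with $r_n=C(\log n/n)^{1/d}$. For random designs the IMSE is conditional on the design.

**THEOREM 2.** *Let $m>d/2$ and $m\le\beta\le2m$, and assume* (D). *Let $J$ be one of the following:*

(i) *$J_w$, where $w$ satisfies* (W), (c) *and $w\ge c\rho^m$ (the last condition is automatic when $d=2$);*

(ii) *the penalty* (2) *on a smooth domain of any dimension;*

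(iii) *the penalty* (3) *on a cube of any dimension.*

*There are constants $C$ and $\lambda_0>0$ such that, for $Cr_n^m\le\lambda\le\lambda_0$ and all $\mu\in H^\beta(\Omega)$,*
$$\mathrm{IMSE}(g_\lambda)\le C\left\{\lambda^{\beta/m}\|\mu\|_{H^\beta}^2+\frac{\sigma^2}{n\lambda^{d/2m}}\right\}.\tag{4}$$
*In particular, if $r_n=O((\log n/n)^{1/d})$, then $\lambda\asymp n^{-2m/(2\beta+d)}$ gives the optimal rate $n^{-2\beta/(2\beta+d)}$, with no boundary conditions on $\mu$.*

Section 2 proves the theorems. Section 3 describes computation and gives examples.

Several ingredients have earlier sources. For smooth, strictly positive weights on an interval, Wang, Du and Shen (2013) derive interior expansions involving $(w\mu^{(m)})^{(m)}$ and $w^{-1/2m}$, which foreshadow the two parts of (c). It is classical that strong degeneracy at the boundary changes the order of eigenvalue growth [Vulis and Solomyak (1974)]. The device of adding the fields $Z_{jk}$ to a degenerate second order operator comes from Baouendi and Goulaouic (1972), and Dai and Xu (2010) use expressions close to (2) in polynomial approximation on the ball. Our bias bound is the duality argument of kernel superconvergence [Schaback (2018), Karvonen, Santin and Wenzel (2025)], combined with a weighted form of the sampling inequalities in Wendland and Rieger (2005).

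Boundary bias can also be treated without changing the penalty. Eubank and Speckman (1991) add a polynomial correction to a one-dimensional fit. For noiseless approximation by surface splines, Hangelbroek (2018) places extra centers near the boundary. The estimators studied here need neither a second stage nor a special design.

## 2. Proofs of theorems

We work directly with the normal equations of the discrete problem. This avoids the quadrature approximation which restricted Oehlert to $m\ge4$. Upper bounds come first and converse results second. Four technical lemmas are collected at the end of the section. Constants $c,C$ may change from line to line and do not depend on $n$ or $\lambda$.

We use some standard facts about Lipschitz domains.

- The set $\{\rho\le t\}$ has volume $\asymp t$ for $0<t\le\max\rho$.
- There is a smooth function $\delta\asymp\rho$ with $|D^k\delta|\le C_k\rho^{1-k}$ [Stein (1970), Chapter VI].
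- The space $H^m(\Omega)$ is an algebra, since $m>d/2$, and the spaces $H^\beta(\Omega)$ form an interpolation scale.
- A function $f$ lies in $H_0^m(\Omega)$ exactly when its extension by zero lies in $H^m(R^d)$. It then satisfies Hardy's inequality [Grisvard (1985), Section 1.4]:
$$\sum_{k=0}^m\|\rho^{k-m}D^kf\|\le C\|f\|_{H^m}.\tag{5}$$

Fix a smooth nondecreasing function $\eta$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. The cutoffs $\eta(\nu\delta)$, $\nu=1,2,\dots$, have compact support in $\Omega$, increase to 1, and have $k$th derivatives bounded by $C\rho^{-k}$.

For a weight satisfying (W), let $\omega(t)=\sup\{w(x):\rho(x)\le t\}$. Then $\omega$ is bounded and nondecreasing, $\omega(2t)\le C_0\omega(t)$, and $w\asymp\omega(\rho)$. If $w^{-d/2m}$ is integrable, then integrating over $\{\rho\le t\}$ gives $t\,\omega(t)^{-d/2m}\le C$. Hence $w\ge c\rho^{2m/d}$, which proves the parenthetical claim in (i).

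Write $\langle f,g\rangle_n=n^{-1}\sum f(x_i)g(x_i)$, with seminorm $\|\cdot\|_n$, and put
$$\mathcal E(f,g)=\langle f,g\rangle_n+\lambda J(f,g),\qquad \mathcal E(g)=\mathcal E(g,g),$$
where $J(f,g)$ is the bilinear form of $J$. Under (D) with $r_n$ small, no nonzero polynomial of degree less than $m$ vanishes on the design. Then $\mathcal E$ makes $\mathcal H$ a Hilbert space with continuous point evaluations. The estimator is $g_\lambda=Sy$, where the linear map $S$ is defined by $\mathcal E(Sy,g)=\langle y,g\rangle_n$ for all $g\in\mathcal H$. For $\mu\in H^m(\Omega)$, the bias $b=S\mu-\mu$ satisfies
$$\mathcal E(b,g)=-\lambda J(\mu,g),\qquad g\in\mathcal H.\tag{6}$$
Taking $g=b$ and using the Cauchy–Schwarz inequality,
$$\mathcal E(b)=-\lambda J(\mu,b)\le\lambda J(\mu).\tag{7}$$

**PROPOSITION 1.** *The bound* (4) *follows from these three statements:*

(A) *$\|g\|^2\le C\mathcal E(g)$ for $g\in\mathcal H$.*

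(B) *$|J(\mu,g)|\le C\|\mu\|_{H^{2m}}\|g\|$ for $\mu\in H^{2m}(\Omega)$ and $g\in\mathcal H\cap L_2$.*

(C) *$g(x)^2\le K(x)\mathcal E(g)$ for $g$ in the range of $S$, where $\int K\le C\lambda^{-d/2m}$.*

*The bound on the integrated variance needs only* (C).

PROOF. By (A) and (7), $\|b\|^2\le C\lambda J(\mu)\le C\lambda\|\mu\|_{H^m}^2$. By (A), (7) and (B), $\|b\|^2\le C\lambda\|\mu\|_{H^{2m}}\|b\|$. The linear map $\mu\mapsto b$ into $L_2$ thus has norm at most $C\lambda^{1/2}$ on $H^m$ and at most $C\lambda$ on $H^{2m}$. Interpolation gives the norm $C\lambda^{\beta/2m}$ on $H^\beta$.

Let $k_x$ represent evaluation at $x$ on the range of $S$, in the inner product $\mathcal E$. By (C), $\mathcal E(k_x)\le K(x)$. Since $(S\varepsilon)(x)=\mathcal E(S\varepsilon,k_x)=\langle\varepsilon,k_x\rangle_n$, the variance at $x$ is $\sigma^2\|k_x\|_n^2/n\le\sigma^2K(x)/n$. □

**PROPOSITION 2.** *Statement* (B) *holds for $J_w$ whenever $w\in H_0^m(\Omega)$, and for the penalties* (2) *and* (3).

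PROOF. In each case we insert a cutoff into the integrals defining $J(\mu,g)$, move all derivatives off $g$, and bound the result uniformly in $\nu$. Dominated convergence then removes the cutoff.

For $J_w$, (5) shows that $\eta(\nu\delta)w$ is bounded in $H^m$. By the algebra property,
$$\left|\int\eta(\nu\delta)w\,\partial^\gamma\mu\,\partial^\gamma g\right|\le\|\partial^\gamma\{\eta(\nu\delta)w\,\partial^\gamma\mu\}\|\,\|g\|\le C\|\mu\|_{H^{2m}}\|g\| .$$

For (2), use the cutoff $\eta(\nu\varphi)$. The derivatives of $\eta(\nu\varphi)\varphi^m$ up to order $m$ are uniformly bounded, which handles the first term. Each $Z=Z_{jk}$ has zero divergence and satisfies $Z\varphi=0$, so
$$\int\eta(\nu\varphi)\,Z^m\mu\,Z^mg=(-1)^m\int\eta(\nu\varphi)\,(Z^{2m}\mu)\,g .$$

For (3), use $\prod_j\eta(\nu q(t_j))$. At most $\gamma_j$ derivatives fall on the factor $\eta(\nu q(t_j))q(t_j)^{\gamma_j}$, and these derivatives are uniformly bounded. □

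PROOF OF THEOREM 2. It remains to check (A) and (C). In case (i), apply Lemma 1 with $H=(\lambda\omega)^{1/2m}$. For small $t$ we have $\omega(t)\ge ct^m$, so $H(t)>t$ when $t^m<c\lambda$. The hypotheses of the lemma therefore hold for $Cr_n^m\le\lambda\le\lambda_0$. The lemma gives (A), and it gives (C) with $\int K\le C\lambda^{-d/2m}\int w^{-d/2m}$.

In cases (ii) and (iii), $J\ge cJ_{\rho^m}$. The same application of Lemma 1, with $w=\rho^m$, gives (A). In particular, $\mathcal H\subset L_2$. By Lemma 4 this embedding is compact. Thus $\mathcal H$ has an orthogonal basis $e_1,e_2,\dots$ which is orthonormal in $L_2$ and satisfies $J(e_j,e_k)=0$ for $j\neq k$, with $\Lambda_k=J(e_k)$ nondecreasing. Lemma 4 and the min–max principle give $\Lambda_k\ge ck^{2m/d}$ for large $k$. By the Cauchy–Schwarz inequality and (A),
$$g(x)^2\le\{\|g\|^2+\lambda J(g)\}\sum_k\frac{e_k(x)^2}{1+\lambda\Lambda_k}\le C\mathcal E(g)\sum_k\frac{e_k(x)^2}{1+\lambda\Lambda_k}.$$
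The last sum has integral $\sum_k(1+\lambda\Lambda_k)^{-1}\le C\lambda^{-d/2m}$, since $2m>d$. This proves (C), and hence (4).

Finally, $2\beta>d$ implies $(\log n/n)^{m/d}=o(n^{-2m/(2\beta+d)})$, so the stated choice of $\lambda$ is allowed for large $n$. □

We turn to Theorem 1, and assume for its proof a regular design and (W). Put $\tau_n=n^{-2m/(4m+d)}$. Then
$$n\tau_n^2=\tau_n^{-d/2m},\qquad \ell^m=o(\tau_n).$$
On the disjoint balls $U_i=B(x_i,a\ell)$ we have $w\asymp w(x_i)$. The scaled Sobolev inequality gives $n^{-1}g(x_i)^2\le C\int_{U_i}(g^2+\ell^{2m}|D^mg|^2)$. So, for any set $I$ of indices,
$$\frac1n\sum_{i\in I}g(x_i)^2\le C\|g\|^2+\frac{C\ell^{2m}J_w(g)}{\min_{i\in I}w(x_i)} .\tag{8}$$

Take a Whitney decomposition of $\Omega$ into cubes $Q$ with disjoint interiors and with diameters comparable to their distances from the boundary. On each cube, $w$ is comparable to its value $w_Q$ at the center.

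**PROPOSITION 3.** *Let $\mathcal Q$ be a finite family of Whitney cubes, and let $\lambda\to0$ as $n\to\infty$, possibly along a subsequence. For large $n$, the integrated variance $V$ of $g_\lambda$ satisfies*
$$V\ge\frac{c\sigma^2}{n}\sum_{Q\in\mathcal Q}\frac{|Q|}{\{\ell+(\lambda w_Q)^{1/2m}\}^d},$$
*where $c$ does not depend on $\mathcal Q$.*

PROOF. Let $s=M\{\ell+(\lambda w_Q)^{1/2m}\}$, where $M$ is a large constant. For large $n$, $Q$ contains at least $c|Q|s^{-d}$ disjoint balls of radius $s$. On each ball place a translated and dilated copy $\phi$ of a fixed smooth bump which is supported in the unit ball and equals 1 on the ball of radius $1/2$. Then $\|\phi\|_n^2\asymp s^d$ and $J_w(\phi)\le Cw_Qs^{d-2m}$, with constants independent of large $M$.

Let $g=S\phi$. Comparing the value of the criterion at $g$ with its value at $\phi$ gives
$$\|g-\phi\|_n^2+\lambda J_w(g)\le\lambda J_w(\phi)\le CM^{-2m}s^d .$$
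For large $M$, the design points in the ball therefore contribute at least $cs^d$ to $\|g\|_n^2$. Apply (8) to these points and use $J_w(g)\le J_w(\phi)$:
$$cs^d\le C\|g\|^2+C(\ell/s)^{2m}s^d\le C\|g\|^2+CM^{-2m}s^d .$$
Fixing $M$ large, we obtain $\|S\phi\|^2\ge c\|\phi\|_n^2$.

The bumps have disjoint supports, so their vectors of values, divided by $n^{1/2}\|\phi\|_n$, are orthonormal in $R^n$. Now $V/\sigma^2$ is the squared Hilbert–Schmidt norm of $S:R^n\to L_2$, and each bump contributes at least $c/n$ to it. □

**PROPOSITION 4.** *In Theorem 1,* (b) *implies* (c).

PROOF. Fix a smooth $\mu$ and a sequence $\lambda_n$ as in (b). Constants may now depend on $\mu$. We have $\|b\|=O(\tau_n)$ and $nV=O(\tau_n^{-d/2m})$. If $\lambda_n/\tau_n\to0$ along a subsequence, Proposition 3 with one cube contradicts the bound on $V$. Hence
$$\lambda_n\ge c\tau_n .\tag{9}$$

By (7), $J_w(b)\le J_w(\mu)$. Thus $D^mb$ is bounded in $L_2(w\,dx)$. It tends to zero as a distribution, because $\|b\|\to0$. Since $w$ is locally bounded above and below, $D^mb$ tends weakly to zero in $L_2(w\,dx)$. From (6) we conclude that, for every $\phi\in C^\infty(R^d)$,
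$$J_w(\mu,\phi)=-\lim_{n\to\infty}\lambda_n^{-1}\langle b,\phi\rangle_n .\tag{10}$$

First take $\mu=\phi$ to be a nonzero element of $C_c^\infty(\Omega)$. Applying (8) to the design points in its support gives $|\langle b,\mu\rangle_n|\le C(\tau_n+\ell^m)=O(\tau_n)$. Since $J_w(\mu)>0$, (10) forces $\lambda_n=O(\tau_n)$. Proposition 3 now gives
$$\sum_{Q\in\mathcal Q}|Q|\,w_Q^{-d/2m}\le C$$
for every finite family $\mathcal Q$, with the same $C$. Therefore $\int w^{-d/2m}<\infty$.

Next take $\mu(x)=x^\gamma/m!$ with $|\gamma|=m$, together with its own sequence $\lambda_n$. Then $J_w(\mu,\phi)=\int_\Omega w\,\partial^\gamma\phi$. Let $\theta=\ell^{2m}\tau_n^{-2}$ and $I=\{i:w(x_i)\ge\theta\}$. By (8),
$$\frac1n\sum_{i\in I}b(x_i)^2\le C\tau_n^2 .$$
Each $i\notin I$ has $\int_{U_i}w^{-d/2m}\ge cn^{-1}\theta^{-d/2m}$. So the proportion of such indices is at most
$$C\theta^{d/2m}=C\tau_n^{2-d/2m}=o(\tau_n).$$
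For these indices we use the bound $\|b\|_n^2\le\lambda_nJ_w(\mu)$ from (7). The Cauchy–Schwarz inequality on the two groups gives
$$|\langle b,\phi\rangle_n|\le C\tau_n\|\phi\|_n+o\big((\lambda_n\tau_n)^{1/2}\big)\sup_\Omega|\phi| .$$
Also $\limsup\|\phi\|_n\le C\|\phi\|$, by (8) with $w\equiv1$. Combining these bounds with (9) and (10),
$$\left|\int_\Omega w\,\partial^\gamma\phi\right|\le C\|\phi\|\qquad\text{for all }\phi\in C^\infty(R^d),\ |\gamma|=m .$$
The extension of $w$ by zero is thus in $L_2(R^d)$, and so are all its derivatives of order $m$. It belongs to $H^m(R^d)$, and hence $w\in H_0^m(\Omega)$. □

PROOF OF THEOREM 1. We begin with the last assertion. Suppose (c) holds, and let $p=d/(4m+d)$. Hölder's inequality and (5) give
$$\int\rho^{-2mp}\le\left(\int w^2\rho^{-2m}\right)^p\left(\int w^{-d/2m}\right)^{1-p}<\infty .$$
This requires $2mp<1$, that is, $2m(d-2)<d$. Since $2m>d$, we must have $d\le2$.

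Conversely, consider $w=\delta^\alpha$, $\alpha\ge0$. It satisfies (W), and $|D^kw|\le C\rho^{\alpha-k}$. If $\alpha>m-\frac12$, the left side of (5) is finite for $f=w$. Then $\eta(\nu\delta)w\to w$ in $H^m$, so $w\in H_0^m$. If $\alpha\le m-\frac12$, (5) rules this out. The integral in (c) is finite exactly when $\alpha<2m/d$. Thus (c) is equivalent to (1), a nonempty range for $d\le2$.

Clearly (a) implies (b), and Proposition 4 shows that (b) implies (c). Assume (c). If $d=2$, then (a) follows from Theorem 2(i).

There remains $d=1$, where $w$ may be much smaller than $\rho^m$ and the estimator may nearly interpolate close to the ends. Apply Lemma 1 with $H=(\lambda\omega)^{1/2m}+Ar_n$ and $r_n=C/n$. With
$$\mathcal E^+(g)=\mathcal E(g)+n^{-2m}\|g^{(m)}\|^2,$$
it gives $\|g\|^2\le C\mathcal E^+(g)$ and $g(x)^2\le K(x)\mathcal E^+(g)$, where $\int K\le C\lambda^{-1/2m}$.

Any values $z_i$ can be interpolated by a sum $f_z$ of bumps supported in the intervals $U_i$, with $n^{-2m}\|f_z^{(m)}\|^2\le C\|z\|_n^2$. Every $v$ in the range of $S$ minimizes $J_w$ among functions with its values on the design. So Lemma 2 gives $n^{-2m}\|v^{(m)}\|^2\le C\|v\|_n^2$. Hence $\mathcal E^+\le C\mathcal E$ on the range of $S$, and (C) holds.

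For the bias, $S\mu$ is the minimal interpolant of $\mu+f_z$, where $z_i=b(x_i)$. By Lemma 2,
$$n^{-2m}\|b^{(m)}\|^2\le C\|b\|_n^2+Cn^{-2m}\|\mu^{(m)}\|^2 .$$
Using (7) and Proposition 2,
$$\|b\|^2\le C\mathcal E^+(b)\le C\lambda\|\mu\|_{H^{2m}}\|b\|+Cn^{-2m}\|\mu\|_{H^m}^2 .$$
Therefore $\|b\|\le C(\lambda+n^{-m})\|\mu\|_{H^{2m}}$. With $\lambda\asymp\tau_n$, this and the variance bound of Proposition 1 prove (a). □

REMARK 1. Proposition 4 and the Hölder argument use (W) only in a local form. They hold for every bounded positive measurable weight with $w(x)\asymp w(y)$ whenever $|x-y|\le\rho(x)/2$. Thus the failure for $d\ge3$ extends to weights whose order of vanishing varies along the boundary.

REMARK 2. To verify (D) for independent points from a density bounded away from zero, tile $R^d$ with cubes of side $r_n/(4\sqrt d)$, where $r_n=C(\log n/n)^{1/d}$. For large $C$, Chernoff's bound shows that a given cube inside $\Omega$ receives less than half its expected count with probability at most $n^{-3}$. There are at most $n$ such cubes, and they fill a fixed fraction of every ball in $\Omega$ of radius at least $r_n$. Now apply the Borel–Cantelli lemma. No smoothness or upper bound on the density is needed.

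REMARK 3. For $d\ge3$ we have not found a suitable penalty on a general Lipschitz domain. Weights which change with $n$, and data-driven choices of $\lambda$, are also outside the scope of the theorems.

We now prove the four lemmas. The first is a sampling inequality with a variable bandwidth.

**LEMMA 1.** *There are $s_0,A>0$, depending only on $\Omega$ and $m$, with the following property. Assume* (D). *Let $H:(0,\infty)\to(0,s_0]$ be nondecreasing, with $H(2t)\le C_1H(t)$ for all $t$ and $H(t)>t$ for $0<t<Ar_n$. Put $h=H(\rho)$ and*
$$F(g)=\|g\|_n^2+\int h^{2m}|D^mg|^2 .$$
*Then, for all $g$ locally in $H^m$,*
$$\|g\|^2\le CF(g),\qquad g(x)^2\le K(x)F(g),\qquad\text{where }\int K\le C\int h^{-d}.$$
*The constant $C$ depends only on $\Omega$, $m$, $c_0$ and $C_1$.*

PROOF. There are $\kappa\in(0,1)$ and $s_0>0$ such that each $x\in\Omega$ has a unit vector $e$ for which $x+re\in\Omega$ and
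$$\rho(x+re)\ge\kappa(\rho(x)+r),\qquad 0\le r\le s_0 .$$
Near the boundary, take the vertical direction of a Lipschitz chart. Elsewhere any direction will do.

Fix $x$ and let $s=\inf\{r>0:r\ge H(\rho(x)+r)\}$. By monotonicity, $s=H(\rho(x)+s)$, and $r\le H(\rho(x)+r)$ for $r\le s$. It follows that $h(x)\le s\le s_0$. Also $s\ge H(s)$, so $s\ge Ar_n$.

Let $B=B(x+se,\kappa s/2)$, and let $T$ be the convex hull of $x$ and $B$. Each $y\in T$ is within $\kappa r/2$ of $x+re$ for some $r\le s$, and we may take $r=s$ if $y\in B$. Then $|x-y|\le2r$ and $\rho(y)\asymp\rho(x)+r$. The doubling condition gives
$$|x-y|\le Ch(y)\quad(y\in T),\qquad h(y)\asymp s\quad(y\in B).\tag{11}$$

Let $P$ be the Taylor polynomial of $g$ of degree less than $m$, averaged over $B$. Sobolev's representation [Brenner and Scott (2008), Section 4.2] gives, for $z=x$ and for $z\in B$,
$$|g(z)-P(z)|\le C\int|z-y|^{m-d}|D^mg(y)|\,dy,\tag{12}$$
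where the integral is over the convex hull of $z$ and $B$. Put $u=h^m|D^mg|$. Since $2m>d$, (11) and (12) imply $\sup_B|g-P|^2\le Cs^{-d}\int_Bu^2$.

By the equivalence of norms on polynomials, $|P(x)|\le C\sup_B|P|$. For the same reason, $|P|\ge\frac12\sup_B|P|$ on some ball $B'\subset B$ of radius $c's$, where $c'$ depends only on $\kappa$, $m$ and $d$. Take $A=1/c'$. By (D), $B'$ contains at least $cns^d$ design points. Evaluating $P$ at the one where $|g|$ is smallest, and using (12) at $z=x$, we obtain
$$g(x)^2\le\frac C{s^d}\left\{\frac1n\sum_{x_i\in B}g(x_i)^2+\int_Bu^2\right\}+C\left(\int k(x,y)u(y)\,dy\right)^2,\tag{13}$$
where
$$k(x,y)=|x-y|^{m-d}\,h(y)^{-m}\,1\{|x-y|\le Ch(y)\}.$$

For $y\in B$, (11) gives $s^{-d}\le Ch(y)^{-d}1\{|x-y|\le Ch(y)\}$, and this majorant has bounded integral in $x$. So the first term of (13) contributes at most $CF(g)$ to $\|g\|^2$.

For the second term, splitting into dyadic shells about $y$ shows that $\int k(x,y)|f(x)|\,dx\le C\mathcal Mf(y)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. By duality, the kernel $k$ defines a bounded operator on $L_2$. The second term therefore contributes at most $C\|u\|^2\le CF(g)$.

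Finally, (13) and the Cauchy–Schwarz inequality give the pointwise bound with
$$K(x)=Ch(x)^{-d}+C\int k(x,y)^2\,dy .$$
Since $2m>d$, we have $\int k(x,y)^2\,dx\le Ch(y)^{-d}$. Fubini's theorem completes the proof. □

**LEMMA 2.** *Let $d=1$, let the design be regular with $n>m$, and assume* (W). *If $f\in H^m(\Omega)$ and $v$ minimizes $J_w$ among functions agreeing with $f$ on the design, then $\|v^{(m)}\|\le C\|f^{(m)}\|$.*

PROOF. Order the design points. Let $N_j$, $1\le j\le n-m$, be the B-splines of degree $m-1$ with knots $x_j,\dots,x_{j+m}$, in the usual partition of unity normalization. By Peano's formula for divided differences, $u$ is the $m$th derivative of an interpolant exactly when $\int N_ju=\int N_jf^{(m)}$ for all $j$. Minimizing $\int wu^2$ under these constraints gives
$$v^{(m)}=\sum_ja_j\frac{w_j}{w}N_j,\qquad w_j=w(x_j).$$
Put $f_k=n\int N_kf^{(m)}$ and $G_{jk}=n(w_jw_k)^{1/2}\int N_jN_k/w$. The constraints say that
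$$a_j=\sum_k(G^{-1})_{jk}\,(w_k/w_j)^{1/2}f_k .$$

On the support of $N_j$ we have $w\asymp w_j$. On each knot interval, $n\int(\sum c_jN_j)^2$ is comparable to the sum of $c_j^2$ over the B-splines which are nonzero there. This follows from their local linear independence, and is uniform because all gaps are of order $1/n$. Hence the symmetric banded matrix $G$ has its spectrum in a fixed interval $[c,C]$.

By Demko, Moss and Smith (1984), such a matrix satisfies $|(G^{-1})_{jk}|\le C\zeta^{|j-k|}$, where $C$ and $\zeta<1$ depend only on that interval and the bandwidth. Also $\rho(x_k)\le C(1+|j-k|)\rho(x_j)$, so doubling gives $w_k/w_j\le C(1+|j-k|)^C$. Young's inequality for sequences now yields
$$\|v^{(m)}\|^2\le\frac Cn\sum a_j^2\le\frac Cn\sum f_k^2\le C\|f^{(m)}\|^2 .\qquad\square$$

**LEMMA 3.** *Let $g\in L_2((0,1)^d)$ be locally in $H^m$ and orthogonal to all polynomials of degree less than $N$ in each variable, where $N\ge m$. Then*
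$$\int g^2\le CN^{-2m}\sum_{j=1}^d\int q(t_j)^m(\partial_j^mg)^2\,dt .$$

PROOF. Let $\psi_k$ be the orthonormal Legendre polynomials on $(0,1)$, as in Oehlert (1992). The operator $(-1)^mD^mq^mD^m$ is symmetric on polynomials and does not raise their degree. So the $\psi_k$ are its eigenfunctions. Comparing leading coefficients gives the eigenvalues $\chi_k=(k+m)!/(k-m)!$ for $k\ge m$, and $\chi_k=0$ for $k<m$.

Suppose $f\in L_2(0,1)$ is locally in $H^m$ and $\int q^m(f^{(m)})^2<\infty$. The functions $D^m\{\eta(\nu q)q^m\psi_k^{(m)}\}$ are bounded uniformly in $\nu$. Integration by parts and dominated convergence therefore give
$$\int q^m\psi_k^{(m)}f^{(m)}=\chi_k\int\psi_kf .$$
In particular, the $\chi_k^{-1/2}\psi_k^{(m)}$, $k\ge m$, are orthonormal for the weight $q^m$. Bessel's inequality gives
$$\sum_k\chi_k\left(\int\psi_kf\right)^2\le\int q^m(f^{(m)})^2 .$$
Apply this to $g$ on almost every line in each coordinate direction, and integrate over the other variables. Every nonzero coefficient of $g$ in the product Legendre basis has some index at least $N$, and $\chi_N\ge cN^{2m}$. □

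**LEMMA 4.** *Let $J$ be* (2) *or* (3). *For every large $N$, there are at most $CN^d$ continuous linear functionals on $L_2(\Omega)$ such that $\|g\|^2\le CN^{-2m}J(g)$ for each $g\in\mathcal H\cap L_2$ on which they all vanish.*

PROOF. For (3) this is Lemma 3. For (2) we first control lower order derivatives. Note that $\varphi\asymp\rho$ on $\Omega$.

Let $Z=Z_{jk}$ and $f=\eta(\nu\varphi)g$. Integration by parts gives $\|Z^if\|^2\le\|Z^{i-1}f\|\,\|Z^{i+1}f\|$ for $0<i<m$. Hence $\|Z^if\|\le\|f\|+\|Z^mf\|$. Since $Z$ commutes with the cutoff, letting $\nu\to\infty$ gives
$$\|Z^ig\|^2\le C\{\|g\|^2+J(g)\},\qquad i\le m.\tag{14}$$

Next, use the sets $B$ and $T$ from the proof of Lemma 1 with the fixed radius $s=s_0$. On $T$ we have $\rho(x)\le C\rho(y)$. For $i<m$, Sobolev's representation of order $m-i$, applied to $D^ig$, gives for almost every $x$
$$\rho(x)^{m/2}|D^ig(x)|\le C\|g\|+C\int_\Omega|x-y|^{m-i-d}\rho(y)^{m/2}|D^mg(y)|\,dy .$$
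Here the derivatives of the averaged Taylor polynomial have been bounded by $C\|g\|$. The kernel is integrable on bounded sets, so Young's inequality gives
$$\int\varphi^m|D^ig|^2\le C\{\|g\|^2+J(g)\},\qquad i\le m.\tag{15}$$

Near a boundary point, renumber the coordinates so that $\partial_d\varphi\ne0$. Keep the first $d-1$ coordinates, now called $z_1,\dots,z_{d-1}$, and replace the last by $t=\varphi$. Then
$$\partial_{z_j}=(\partial_d\varphi)^{-1}Z_{jd},\qquad\partial_t=(\partial_d\varphi)^{-1}\partial_d .$$
On a small coordinate box $Q=Q'\times(0,t_0)$, it follows that
$$|\partial_{z_j}^mg|\le C\sum_{i\le m}|Z_{jd}^ig|,\qquad|\partial_t^mg|\le C\sum_{i\le m}|D^ig| .$$
If $g$ is orthogonal on $Q$ to the polynomials of degree less than $N$ in each of these coordinates, then Lemma 3, (14) and (15) give
$$\int_Qg^2\le CN^{-2m}\int_Q\Big\{\sum_{j<d}(\partial_{z_j}^mg)^2+t^m(\partial_t^mg)^2\Big\}\le CN^{-2m}\{\|g\|^2+J(g)\}.$$
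The same final bound holds, in the original coordinates, on any fixed cube whose closure lies in $\Omega$. Finitely many boxes of these two kinds cover $\Omega$, and each requires $N^d$ functionals. Sum over the boxes. For large $N$, the term $CN^{-2m}\|g\|^2$ can be absorbed on the left. □

## 3. Computations and examples

On an interval with distinct design points, the proof of Lemma 2 shows that $wg_\lambda^{(m)}=\sum c_jN_j$. Let $R_{jk}=\int N_jN_k/w$, and let $\Delta$ be the banded matrix which maps the values of $f$ on the design to
$$\int N_jf^{(m)}=(m-1)!\,(x_{j+m}-x_j)\,f[x_j,\dots,x_{j+m}].$$
The coefficients and the fitted values $\hat y$ satisfy
$$(R+n\lambda\Delta\Delta')c=\Delta y,\qquad\hat y=y-n\lambda\Delta'c .$$
This is the weighted smoothing spline algorithm of de Boor (2001). Once the entries of $R$ are available, it takes $O(n)$ operations.

On the cube, the argument of Lemma 3 shows that the products $\prod_j\psi_{k_j}(t_j)$ diagonalize (3), with eigenvalues
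$$\sum_{|\gamma|=m,\ \gamma\le k}\frac{m!}{\gamma!}\prod_{j=1}^d\frac{(k_j+\gamma_j)!}{(k_j-\gamma_j)!}.$$
The estimator is thus a ridge regression on product Legendre polynomials, with $\lambda$ times these eigenvalues as ridge constants.

The following examples use a regular design.

*Cubic case.* For $d=1$, $m=2$ and $w=q^\alpha$, the rate $n^{-8/9}$ holds over $H^4$ exactly when $3/2<\alpha<4$.

*A flat-topped weight.* In his Remark 1, Oehlert proposed a weight which is a rescaled copy of $q^m$ near each end and is constant on $[\varepsilon,1-\varepsilon]$. His Remark 2 suggests that it should work if its eigenvalues have the right order. They do, since the weight is comparable to $q^m$. However, for $0<\varepsilon<1/2$ its second derivative jumps at $\varepsilon$, so it is not in $H^3$. By Theorem 1, it attains the optimal rate for $m\le2$ and fails to do so for every $m\ge3$. Joining the pieces smoothly repairs it.

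*Thin plate penalties.* Let $d=m=2$. On any Lipschitz domain, including a nonconvex polygon, the weight $\delta^{7/4}$ gives the rate $n^{-4/5}$ over $H^4$. The weights $1$ and $\delta^2$ do not, whatever nonrandom $\lambda$ is used.

*The ball in three dimensions.* Let $m=2$. No weight satisfying (W) attains the rate $n^{-8/11}$ over $H^4$. That rate is attained by
$$J(g)=\int\frac{(1-|t|^2)^2}{4}\,|D^2g|^2\,dt+\sum_{j<k}\int\{(t_j\partial_k-t_k\partial_j)^2g\}^2\,dt,$$
which is (2) with $\varphi(t)=(1-|t|^2)/2$.
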